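# Which affine and log-affine diffusion coefficients give convex chance constraints?

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study distributed control of an elliptic PDE in two or three dimensions under pointwise chance constraints on the state. The diffusion coefficient, or its logarithm, is smooth in space and affine in finitely many random parameters, which have a positive density on a convex set. We show that the feasible set is convex for all constraint data if and only if the coefficient is a random multiple of one deterministic function. This holds at each fixed reliability level in $(0,1)$ in the affine case, and in $(1/2,1)$ in the log-affine case. The same condition characterizes uniqueness of the optimal control for all data and, at corresponding levels, convexity of the smoothing inner and outer approximations. If the condition fails, a constraint at one suitable point gives a nonconvex feasible set once the control bounds are wide enough. In the affine case without control bounds, the convex hull of this set is the whole control space.

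**Mathematics Subject Classification.** 90C15, 49J20, 35J08, 32C25.

*Keywords and phrases:* Chance constraints, random diffusion coefficient, convexity, inner-outer approximation, Green's function, analytic sets.

## 1. Introduction

In models of heat conduction or groundwater flow, the material coefficient is rarely known exactly. It is commonly represented by a finite expansion with random weights, either of the coefficient itself or of its logarithm. The state is then random, and a bound on it is imposed with a prescribed probability. Whether the resulting problem is convex matters both for the uniqueness of the optimal control and for its computation.

In finite dimensions, a linear chance constraint at a level of at least $1/2$ is convex if its coefficient vector is Gaussian [15] or, more generally, symmetric and log-concave [17]. Several other classes of constraints become convex at sufficiently high levels, a property called eventual convexity [13, 18]. The underlying geometry is that of floating bodies and halfspace depth [19].

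For PDE systems, convexity was proved in [6, 7, 12] for constraints that are jointly convex in the control and the noise, as is the case for random source terms. Problems with an uncertain permeability field were solved numerically in [2]. Geletu, Hoffmann, Schmidt and Li [9] obtained convexity for certain random coefficients $\kappa(\xi)$ that do not depend on the spatial variable. They also extended the smoothing inner-outer approximation of [8] to this setting. They left aside coefficients that depend on both $x$ and $\xi$ ([9], Rem. 3.7), as well as convexity of the inner approximation ([9], Rem. 5.12).

All these convexity results give sufficient conditions. In this work, we ask whether the spatial homogeneity assumed in [9] is *necessary*. One might expect that it is not, and that small fluctuations or a high reliability level would suffice. For smooth affine and log-affine coefficients (Assumption 2.1), we show that it is necessary up to a deterministic factor. Call $\kappa$ *separable* if $\kappa(x,\xi)=k(\xi)\kappa_0(x)$.

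- If $\kappa$ is separable, the chance constraint and both of its approximations reduce to deterministic linear state constraints (Proposition 3.1). This direction is elementary.
- If $\kappa$ is not separable, then $\nabla_x\log\kappa$ is random at some point. A finite set of constraint points containing such a point gives a nonconvex feasible set, for every state bound and all sufficiently wide control bounds. A compact set containing such a point does so for a suitable state bound (Theorem 5.2). In the log-affine case we require a reliability level above $1/2$, with a slightly shifted threshold for the approximations.
- If $\kappa$ is affine and $\nabla_x\log\kappa$ is random at each of finitely many constraint points, then the convex hull of the controls satisfying the chance constraints is all of $L^2(D)$ (Theorem 5.3).

None of these statements depends on the size of the fluctuations. They also imply that optimal controls are unique for all data only in the separable case (Theorem 5.5).

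The proofs start from Hadamard's parametrix. It shows that multipole controls extract the Taylor coefficients of $\kappa^{-1/2}$ along a complex null direction. (The symbol of Green's operator is used in [1] for inverse problems with random coefficients.) We then study the span of these Taylor coefficients by the maximum principle on complex analytic sets. In the affine case, this span has no nonzero linear functional that is continuous in probability, in analogy with Day's theorem on $L^p$, $p<1$ [4]. A related degeneracy of halfspace depth is known for infinite sequences of independent variables [5], but here only finitely many random variables are present.

Section 2 defines the problem. Section 3 treats separable coefficients and constructs the multipole controls. Section 4 analyzes the resulting spaces of random variables, and Section 5 derives the results on feasible sets and optimal controls. Two examples follow in Section 6, and Section 7 lists what remains open.

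## 2. Problem definition

Following [9], we consider

$$
\begin{aligned}
(CCPDE)\quad &\min_{u\in U}\ J(u):=\mathbb E\,\|y(u,\cdot,\xi)-y_d\|^2_{H^1_0(D)}+\frac\rho2\|u\|^2_{L^2(D)}\\
&\text{s.t. } -\nabla\cdot(\kappa(x,\xi)\nabla y)=u+f_0(x,\xi)\ \text{ in } D,\qquad y|_{\partial D}=0,\\
&\phantom{\text{s.t. }}\ \Pr\{y(u,x,\xi)\le y_c(x)\}\ge\alpha,\qquad x\in D_c .
\end{aligned}
$$

Here $\rho>0$, $\alpha\in(0,1)$, $y_d\in H^1_0(D)$, $y_c\in C(\overline D)$, and $D_c\subset D$ is compact. The admissible set is a box $U=\{u\in L^2(D)\mid u_a\le u\le u_b\}$ with $u_a,u_b\in L^2(D)$.

To treat the smoothing approximations at the same time, we replace the last line by $u\in\mathcal F$, where

$$
\mathcal F:=\{u\in L^2(D)\mid \mathbb E\,h(y(u,x,\xi)-y_c(x))\ge\alpha,\ x\in D_c\}. \tag{2.1}
$$

The following assumptions hold throughout.

**Assumption 2.1.**

**A1** The domain $D\subset\mathbb R^n$, $n\in\{2,3\}$, is bounded, open and convex. The random vector $\xi$ takes values in an open convex set $\Omega\subset\mathbb R^p$ and has a density that is positive almost everywhere on $\Omega$.

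**A2** Let $a(x,\xi)=a_0(x)+\sum_{j=1}^p\xi_ja_j(x)$ with $a_j\in C^1(\overline D)\cap C^\infty(D)$. Either $\Omega$ is bounded and $\kappa=a\ge\kappa_{\min}>0$ (the *affine case*), or $\kappa=\exp a$ (the *log-affine case*).

**A3** The map $f_0:\Omega\to L^2(D)$ is measurable, and $\mathbb E\big[(1+\|f_0(\cdot,\xi)\|^2_{L^2(D)})/\min_x\kappa(x,\xi)^2\big]<\infty$.

**A4** The function $h:\mathbb R\to\mathbb R$ is bounded, nonincreasing and upper semicontinuous. The number

$$
\delta:=\frac{h(-\infty)-\alpha}{h(-\infty)-h(+\infty)}
$$

lies in $(0,1)$ in the affine case and in $(0,1/2)$ in the log-affine case.

Lognormal coefficients with a finite expansion are included. The smoothing function of [8, 9] is $\Theta(\tau,s)=(1+m_1\tau)/(1+m_2\tau e^{-s/\tau})$, with $m_1,m_2,\tau>0$. The three feasible sets of [9] are the sets $\mathcal F\cap U$ for the following choices of $h$.

| Feasible set | $h(s)$ | $\delta$ |
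|---|---|---|
| exact, $\mathcal P$ | $\mathbf 1_{(-\infty,0]}(s)$ | $1-\alpha$ |
| inner, $\mathcal M(\tau)$ | $1-\Theta(\tau,s)$ | $(1-\alpha)/(1+m_1\tau)$ |
| outer, $\mathcal S(\tau)$ | $\Theta(\tau,-s)$ | $1-\alpha/(1+m_1\tau)$ |

For each $\xi$, the solution operator $S_\xi$ of the PDE is bounded from $L^2(D)$ into $H^2(D)\cap H^1_0(D)\subset C(\overline D)$ ([10], Chap. 3). Hence point values are defined, and

$$
y(u,x,\xi)=(S_\xi u)(x)+y(0,x,\xi).
$$

## 3. Properties of the PDE system

### 3.1. Separable coefficients

Let

$$
D_*:=\{x\in D\mid \xi\mapsto\nabla_x\log\kappa(x,\xi)\text{ is not constant on }\Omega\}.
$$

Since $D$ is connected, $\kappa$ is separable if and only if $D_*=\emptyset$. In that case the classical deterministic equivalent of an individual chance constraint is available.

**Proposition 3.1.** *Let $\kappa(x,\xi)=k(\xi)\kappa_0(x)$ with positive factors, and let $S$ be the solution operator for $\kappa_0$. Then there is a function $\beta:D_c\to\mathbb R$ such that*

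$$
\mathcal F=\{u\in L^2(D)\mid (Su)(x)\le\beta(x),\ x\in D_c\}.
$$

*In particular, $\mathcal F$ is convex.*

*Proof.* We have $S_\xi=S/k(\xi)$. The function $t\mapsto\mathbb E\,h\big(t/k(\xi)+y(0,x,\xi)-y_c(x)\big)$ is nonincreasing and upper semicontinuous, and it has the same limits at $\pm\infty$ as $h$. Thus it is at least $\alpha$ exactly on a half-line $(-\infty,\beta(x)]$. ☐

The proof does not use the special dependence on $\xi$ in A2. It therefore shows that the inner approximation is convex for all the coefficients of [9], Proposition 3.6.

### 3.2. Green's function and multipole controls

The dot product of complex vectors is taken to be bilinear. For each $x\in D$, fix a vector $\theta=e_j+ie_l$ with $j\ne l$, so that $\theta\cdot\theta=0$. If $x\in D_*$, choose $j$ such that $\partial_j\log\kappa(x,\cdot)$ is not constant. Define

$$
w_k(\xi):=\frac1{k!}\,(\theta\cdot\nabla_z)^k\Big(\frac{\kappa(x,\xi)}{\kappa(z,\xi)}\Big)^{1/2}\Big|_{z=x},\qquad k\ge0 . \tag{3.1}
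$$

Let $W_x$ be the real linear span of the real and imaginary parts of these functions. Note that $w_0=1$, and that $w_1$ is not constant if $x\in D_*$.

We shall realize the elements of $W_x$ as limits of normalized states. Fix $\xi$, suppress it, and move $x$ to the origin. Write $(S_\xi u)(0)=\int_D\Gamma u\,\mathrm dz$ with $\Gamma\in L^2(D)$, so that $-\nabla\cdot(\kappa\nabla\Gamma)=\delta_0$, the Dirac measure at $0$. Put $r=|z|$, and let $\Phi=-(2\pi)^{-1}\log r$ for $n=2$ and $\Phi=(4\pi r)^{-1}$ for $n=3$. The next lemma is Hadamard's construction (see [14], Sect. 17.4).

**Lemma 3.2.** *For each $k$ there are functions $v\in C^\infty$ and $R\in C^k$ near $0$ such that*

$$
\kappa(0)\Gamma=\Phi\,\big[(\kappa(0)/\kappa)^{1/2}+r^2v\big]+R .
$$

*Proof.* Let $P=-\Delta+\Delta\sqrt\kappa/\sqrt\kappa$ and $\widetilde\Gamma=(\kappa(0)\kappa)^{1/2}\Gamma$. Then $P\widetilde\Gamma=\delta_0$, while $P\Phi=\delta_0+\Phi P1$. For smooth $v$ and $j\ge1$, differentiation gives

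$$
P(\Phi r^{2j}v)=\Phi r^{2j}Pv-c_j\Phi r^{2j-2}(z\cdot\nabla v+jv)+\text{a smooth function},
$$

where $c_j=2(2j+2-n)>0$. Set $v_0=1$ and

$$
v_j(z)=c_j^{-1}\int_0^1t^{j-1}(Pv_{j-1})(tz)\,\mathrm dt,
$$

so that $c_j(z\cdot\nabla v_j+jv_j)=Pv_{j-1}$. The terms telescope, and

$$
P\Big(\widetilde\Gamma-\Phi\sum_{j=0}^Nr^{2j}v_j\Big)=-\Phi r^{2N}Pv_N+\text{a smooth function}.
$$

The right-hand side is of class $C^{2N-2}$. By interior elliptic regularity, the expression in parentheses is of class $C^k$ for large $N$. Multiplying it by $(\kappa(0)/\kappa)^{1/2}$ gives the claim. ☐

**Proposition 3.3.** *Let $x_1,\dots,x_N\in D$ be distinct and let $X_i\in W_{x_i}$. There are deterministic controls $u_\varepsilon\in C_c^\infty(D)$ such that*

$$
\lim_{\varepsilon\to0}\ \kappa(x_i,\xi)\,(S_\xi u_\varepsilon)(x_i)=X_i(\xi)\qquad\text{for all } i \text{ and all }\xi\in\Omega .
$$

*Proof.* By linearity, and by taking real and imaginary parts, it suffices to find complex controls with limit $w_k$ at $x_1=0$ and limit $0$ at the other points.

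Let $Z$ be a standard Gaussian vector in $\mathbb R^n$. Since $\theta\cdot\theta=0$, integration by parts gives $\mathbb E[(\theta\cdot Z)^kQ(Z)]=\mathbb E[(\theta\cdot\nabla)^kQ(Z)]$ for every polynomial $Q$. Let $M_r(f)$ be the mean of $f(r\sigma)(\theta\cdot\sigma)^k$ over unit vectors $\sigma$. We apply the Gaussian identity to the homogeneous Taylor terms of $f$. This gives $M_r(f)=O(r^k)$ for $f\in C^k$, and

$$
M_r(f)=b_kr^k(\theta\cdot\nabla)^kf(0)+O(r^{k+1}),\qquad b_k:=1/\mathbb E|Z|^{2k},
$$

for smooth $f$. Moreover, $(\theta\cdot\nabla)^k(|z|^2v)(0)=0$ for smooth $v$, again because $\theta\cdot\theta=0$. Hence Lemma 3.2 yields, for each fixed $\xi$,

$$
\frac{M_r(\kappa(0)\Gamma)}{k!\,b_k\,r^k\,\Phi(r)}=w_k+O(r)+O(1/\Phi(r))\longrightarrow w_k\qquad(r\to0).
$$

Choose smooth radial functions $\chi_\varepsilon\ge0$ with integral one and support in $\{\varepsilon<r<2\varepsilon\}$, and put

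$$
u_\varepsilon(z)=\frac{\chi_\varepsilon(z)\,(\theta\cdot z)^k}{k!\,b_k\,r^{2k}\,\Phi(r)} .
$$

Integration in polar coordinates gives the limit $w_k$ at $0$. A Green's function with pole $x_i\ne0$ is smooth near $0$, so the state at $x_i$ is $O(1/\Phi(2\varepsilon))$. ☐

## 4. The spaces of limit states and their properties

Fix $x_0\in D_*$ and write $W=W_{x_0}$ and $W_{\mathbb C}=W+iW$. For $\zeta\in\mathbb C^{p+1}$, let

$$
\ell_\zeta(\xi)=\zeta_0+\zeta_1\xi_1+\dots+\zeta_p\xi_p .
$$

If $\zeta\neq0$, then $\ell_\zeta\ne0$ almost surely. Let $\hat a(s)$ be the vector of the formal power series $\sum_ks^k(\theta\cdot\nabla)^ka_j(x_0)/k!$, $j=0,\dots,p$. These series need not converge. By (3.1), we have the formal identity

$$
\sum_kw_ks^k=\begin{cases}\big(\ell_{\hat a(0)}/\ell_{\hat a(s)}\big)^{1/2}&\text{in the affine case},\\ \exp\big(-\tfrac12\ell_{\hat a(s)-\hat a(0)}\big)&\text{in the log-affine case}.\end{cases}\tag{4.1}
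$$

We use the following standard facts on analytic subsets of domains in $\mathbb C^p$ (see [11]).

- The common zero set of any family of holomorphic functions is locally that of a finite subfamily.
- A germ that vanishes on the zero set of an ideal has a power in that ideal (the Nullstellensatz).
- The regular points of an irreducible analytic set form a dense connected manifold, and the singular points form an analytic set of smaller dimension.
- A holomorphic function whose modulus has a local maximum on an irreducible analytic set is constant on it. Compact analytic sets are finite.

**Lemma 4.1.** *Let $g$ be a holomorphic map from a domain $B\subset\mathbb C^p$ containing $0$ into a Banach space, and let $V$ be a closed subspace. Then $A=\{z\in B\mid g(z)\in V\}$ is analytic. Suppose that $z(s)\ne0$ is a formal curve with $z(0)=0$, and that all coefficients of $g(z(s))$ lie in $V$. Then $A$ has an irreducible component of positive dimension through $0$.*

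*Proof.* The set $A$ is the common zero set of the functions $\Lambda\circ g$, where $\Lambda$ runs through the annihilator of $V$. Each of these functions vanishes formally on $z(s)$, so $0\in A$. If $0$ were isolated in $A$, a power of each coordinate $z_j$ would lie in the ideal they generate. Substituting $z(s)$ would then give $z_j(s)=0$ for all $j$. ☐

### 4.1. The affine case

**Theorem 4.2.** *In the affine case, for each $\delta\in(0,1)$ there are $X_1,\dots,X_m\in W$ such that*

$$
\Pr\{X_j\ge0\}<\delta\quad(j=1,\dots,m),\qquad X_1+\dots+X_m=1 .
$$

*Proof.* We assume the contrary and proceed in five steps.

**1. A linear functional.** The finite sums of elements $X\in W$ with $\Pr\{X\ge0\}<\delta$ form a convex cone. It has $-1$ as an algebraic interior point and, by assumption, does not contain $1$. Separation gives a linear functional $L$ on $W$ that is nonpositive on this cone and satisfies $L(1)=1$.

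Call a measurable set $E\subset\Omega$ *large* if $\Pr(E)>1-\delta$. If $X<c$ on a large set, then $X-c$ is in the cone, so $L(X)\le c$. We extend $L$ complex linearly and apply this to $\operatorname{Re}(e^{it}X)$. It follows that

$$
|L(X)|\le\|X\|_{L^\infty(E)}\qquad\text{for }X\in W_{\mathbb C}\text{ and large }E. \tag{4.2}
$$

For measurable $E$, let $W(E)$ be the closure of $W_{\mathbb C}|_E$ under convergence in measure on $E$. Suppose that $E$ is large and $X_k\to0$ in measure on $E$. For each $\varepsilon>0$, the sets $E\cap\{|X_k|\le\varepsilon\}$ are eventually large, so $L(X_k)\to0$. Thus $L$ extends continuously to a functional $L_E$ on $W(E)$. For large $E'\subset E$ and $G\in W(E)$, the same argument gives

$$
L_E(G)=L_{E'}(G|_{E'}),\qquad |L_E(G)|\le\|G\|_{L^\infty(E')}. \tag{4.3}
$$

**2. Patches.** Put $C=\sup_\Omega|(1,\xi)|$, so that $|\ell_\zeta|\le C|\zeta|$. Let $\zeta^0=\hat a(0)/|\hat a(0)|$ and $\ell^0=\ell_{\zeta^0}$. Then $\ell^0$ is a positive multiple of $\kappa(x_0,\cdot)$.

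A *patch of dimension $d\ge1$ over $E$* is a pair $(\gamma,G)$ with the following properties.

- The map $\gamma$ is holomorphic from a neighborhood of $0\in\mathbb C^d$ to $\mathbb C^{p+1}\setminus\{0\}$, and it induces an immersion into projective space.
- The function $G$ is measurable on $E$, and $G^2\ell_{\gamma(0)}=\ell^0$ almost everywhere.
- All Taylor coefficients at $t=0$ of $G\cdot(\ell_{\gamma(0)}/\ell_{\gamma(t)})^{1/2}$ belong to $W(E)$. Here the root equals $1$ at $t=0$.

If $E$ is large, the *height* of the patch is $|\gamma(0)|^{1/2}|L_E(G)|$.

These notions are invariant under holomorphic changes of the variable $t$, so we may speak of a patch at a point of a complex manifold. Multiplying $\gamma$ by a zero-free holomorphic function $f$, and $G$ by $f(0)^{-1/2}$, gives a patch of the same height. Hence every patch can be *normalized* to the form $\gamma(t)=\zeta+z(t)$. Here $|\zeta|=1$, $z(0)=0$, and $z$ is an immersion into the Hermitian complement $\zeta^\perp$.

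**3. Continuation of patches.** Let $M$ be a connected complex manifold, and let $\gamma:M\to\mathbb C^{p+1}\setminus\{0\}$ be holomorphic and induce an immersion into projective space. Suppose that $(\gamma,G)$ is a patch over $E$ at $t_0\in M$, and let $t_1\in M$. We claim that continuing the root $G=(\ell^0/\ell_\gamma)^{1/2}$ along a suitable path gives a patch over the same set $E$ at $t_1$.

We first find a path on which, for almost every $\xi$, the function $\ell_{\gamma(\cdot)}(\xi)$ has no zero. It suffices to do so when $t_0$ and $t_1$ lie in a disc in a complex line of a coordinate chart. For almost every $\xi$, the function is nonzero at $t_0$ and $t_1$, and so has only countably many zeros in the disc. The polygon $t_0\to t\to t_1$ then avoids these zeros for almost every $t$. By Fubini's theorem, some $t$ works for almost every $\xi$.

Let $E_j$ be the set of $\xi\in E$ for which $|\ell_{\gamma(\cdot)}(\xi)|\ge1/j$ along the path. Cover the path by a finite chain of sufficiently small coordinate balls. On each ball, the continued root is a holomorphic map into $L^\infty(E_j)$. Near $t_0$ it takes values in the closed subspace $W(E_j)\cap L^\infty(E_j)$. By the identity theorem, it does so along the whole chain. Thus its Taylor coefficients at $t_1$ lie in $W(E_j)$ for every $j$. Since $\Pr(E\setminus E_j)\to0$, they lie in $W(E)$.

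**4. A local construction.** Let $|\zeta|=1$ and $r>0$. Let $E'$ be a large set on which $|\ell_\zeta|\ge2Cr$, and let $G$ be measurable with $G^2\ell_\zeta=\ell^0$ on $E'$. On the ball $B=\{z\in\zeta^\perp\mid|z|<r\}$, the formula

$$
G_z:=G\cdot(1+\ell_z/\ell_\zeta)^{-1/2}
$$

defines a holomorphic map into $L^\infty(E')$, and $G_z^2\ell_{\zeta+z}=\ell^0$. Let $V$ be the closure of $W_{\mathbb C}$ in $L^\infty(E')$. By Lemma 4.1, the set $A=\{z\in B\mid G_z\in V\}$ is analytic.

By (4.2) and the Hahn–Banach theorem, $L$ has a bounded extension $\widetilde L$ to $L^\infty(E')$. The function $F(z)=\widetilde L(G_z)$ is holomorphic on $B$ and equals $L_{E'}(G_z)$ on $A$. Consequently, every complex manifold of positive dimension contained in $A$ gives, at each of its points $z$, a patch over $E'$ of height

$$
(1+|z|^2)^{1/4}\,|F(z)|. \tag{4.4}
$$

We first apply this with $\zeta=\zeta^0$, $G=1$, $E'=\Omega$ and small $r$. Write $\hat a(s)=f(s)(\zeta^0+z(s))$, with a scalar series $f$ and a formal curve $z(s)$ in $(\zeta^0)^\perp$ satisfying $z(0)=0$. By (4.1),

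$$
G_{z(s)}=\big(f(s)/f(0)\big)^{1/2}\sum_kw_ks^k .
$$

All coefficients of this series lie in $W_{\mathbb C}$. Also $z(s)\ne0$, because $w_1$ is not constant. By Lemma 4.1, $A$ has a component of positive dimension through $0$. Since $F(0)=1$, its regular points near $0$ give patches of positive height.

**5. The contradiction.** Let $d\le p$ be the largest dimension of a patch of positive height over any large set. Fix a large set $E$ over which such a patch exists. By compactness of the unit sphere, $\Pr\{|\ell_\zeta|<\varepsilon\}\to0$ as $\varepsilon\to0$, uniformly for $|\zeta|=1$. We can therefore fix $r>0$ such that

$$
E_\zeta:=E\cap\{|\ell_\zeta|\ge2Cr\}\quad\text{is large for every unit vector }\zeta .
$$

Let $\mu$ be the supremum of the heights of all $d$-dimensional patches over $E$. A normalized patch satisfies $|G|\le(2r)^{-1/2}$ on $E_\zeta$. Hence $0<\mu<\infty$ by (4.3).

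Take any normalized $d$-dimensional patch $(\zeta+z(t),G)$ over $E$ of positive height. By Egorov's theorem, there is a large set $E'\subset E_\zeta$ on which each of its countably many Taylor coefficients is a uniform limit of elements of $W_{\mathbb C}$. Apply Step 4 to $\zeta,r,E',G$. The height of the patch is then $|F(0)|$, and $z(t)\in A$ for all $t$ in a small ball $T$.

The image $z(T)$ lies in one irreducible component $A'$ of $A$, and $\dim A'\ge d$. By (4.4), regular points of $A'$ near $0$ give patches of positive height over $E'$. The maximality of $d$ forces $\dim A'=d$. Thus there is $t_1\in T$ such that $z(t_1)$ is a regular point of $A'$, and $z$ is a local parametrization of $A'$ near $t_1$.

We now use Step 3 twice: in $T$ from $0$ to $t_1$, and then in the regular part of $A'$. This produces a $d$-dimensional patch *over the original set $E$* at every regular point $z$ of $A'$. On $E'$ the continued root is $G_z$, because $G_z$ is a continuous root on all of $B$. By (4.3), the height of the new patch is again (4.4). Since regular points are dense,

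$$
(1+|z|^2)^{1/4}|F(z)|\le\mu\qquad\text{for all }z\in A'.
$$

By the maximum principle, there is $z\in A'$ with $|z|=r/2$ and $|F(z)|\ge|F(0)|$. Hence

$$
|F(0)|\le(1+r^2/4)^{-1/4}\mu .
$$

The radius $r$ does not depend on the patch. Taking the supremum over the patches gives $\mu\le(1+r^2/4)^{-1/4}\mu$, which is impossible. ☐

### 4.2. The log-affine case

**Theorem 4.3.** *In the log-affine case, for each $\delta\in(0,1/2)$ there are $X_1,X_2\in W$ such that*

$$
\Pr\{X_1\ge0\}<\delta,\qquad\Pr\{X_2\ge0\}<\delta,\qquad\Pr\{X_1+X_2>0\}>\delta .
$$

*Proof.* By (4.1), $\sum_kw_ks^k=e^{z_0(s)}e^{z(s)\cdot\xi}$. Here $z_0$ is a scalar series, and $z$ is a formal curve in $\mathbb C^p$ with $z(0)=0$ and $z'(0)\ne0$. Thus $w_k$ is a polynomial of degree exactly $k$, and $W$ has infinite dimension.

By A1, the law of a nonconstant $X\in W$ has no atoms, and its support is an interval. So there is a unique number $q(X)$ with $\Pr\{X>q(X)\}=\delta$. Since $\delta<1/2$, we have $q(X)+q(-X)>0$. For constants, put $q(c)=c$.

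If $q(X+Y)>q(X)+q(Y)$ for some $X,Y\in W$, then $X_1=X-q(X)-\varepsilon$ and $X_2=Y-q(Y)-\varepsilon$ have the required properties for small $\varepsilon>0$. We therefore assume that $q$ is subadditive and derive a contradiction. Under this assumption, $\|X\|_q:=\max\{q(X),q(-X)\}$ is a norm on $W$, and $|q(X+Y)-q(Y)|\le\|X\|_q$.

**1. Convergence in this norm implies convergence in probability.** Suppose not. After passing to a subsequence and rescaling, we have $\|X_k\|_q\to0$ and $\Pr\{|X_k|\ge k^{2k}\}\ge c>0$. One of the $k$ intervals $[k^{2j},k^{2j+2})$, $0\le j<k$, contains $|X_k|$ with probability at most $1/k$. Dividing $X_k$ by the corresponding $k^{2j+1}$, we may assume that

$$
\|X_k\|_q\to0,\qquad\Pr\{1/k\le|X_k|<k\}\to0,\qquad\Pr\{|X_k|\ge k\}\ge c .
$$

Along a subsequence, the indicators of $\{\pm X_k\ge k\}$ converge weakly in $L^2(\Omega,\Pr)$ to functions $e^\pm\ge0$. Their sum $e$ satisfies $\mathbb Ee\ge c$. For nonconstant $Y\in W$ and every $t\in\mathbb R$,

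$$
\Pr\{Y\pm X_k>t\}\longrightarrow\mathbb Ee^\pm+\mathbb E[(1-e)\mathbf 1_{\{Y>t\}}].
$$

The limit is continuous in $t$. Since $q(Y\pm X_k)\to q(Y)$, it is at most $\delta$ for $t>q(Y)$ and at least $\delta$ for $t<q(Y)$. So it equals $\delta$ at $t=q(Y)$, that is,

$$
\mathbb Ee^+=\mathbb Ee^-=\mathbb E[e\mathbf 1_{\{Y>q(Y)\}}].
$$

Applying this to both $Y$ and $-Y$ shows that $e=0$ almost everywhere on the open set

$$
O_Y=\{\xi\in\Omega\mid -q(-Y)<Y(\xi)<q(Y)\}.
$$

These sets cover $\Omega$. To see this, fix $\xi\in\Omega$ and a two-dimensional subspace of $W$ containing no nonzero constant. On its unit circle, the function $Y\mapsto Y(\xi)-\frac12(q(Y)-q(-Y))$ is odd and continuous. It therefore vanishes at some $Y$, and then $\xi\in O_Y$. Countably many of the sets $O_Y$ already cover $\Omega$. Hence $e=0$ almost surely, contradicting $\mathbb Ee\ge c$.

**2. A sequence violating Step 1.** Choose a compact convex set $K\subset\Omega$ with $\Pr(K)>1-\delta$, and let $V$ be the closure of $W_{\mathbb C}$ in $C(K)$. By Lemma 4.1, the set $\{z\in\mathbb C^p\mid e^{z\cdot\xi}\in V\}$ has an irreducible component $A'$ of positive dimension.

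The real part of $z$ is unbounded on $A'$. Otherwise $|e^{z\cdot z}|=\exp(|\operatorname{Re}z|^2-|\operatorname{Im}z|^2)$ would attain its maximum on $A'$. It would then be constant there, and $A'$ would be compact.

Choose $z_k\in A'$ with $|\operatorname{Re}z_k|\to\infty$ and $\operatorname{Re}z_k/|\operatorname{Re}z_k|\to\nu$. Choose $t<t'<\max_K\nu\cdot\xi$ such that $K'=K\cap\{\nu\cdot\xi\le t\}$ still has probability greater than $1-\delta$. There are $X_k\in W_{\mathbb C}$ with

$$
\big|X_k(\xi)-\exp(z_k\cdot\xi-t'|\operatorname{Re}z_k|)\big|\le1/k\qquad\text{on }K.
$$

Then $X_k\to0$ uniformly on $K'$, so $\|\operatorname{Re}X_k\|_q$ and $\|\operatorname{Im}X_k\|_q$ tend to zero. By Step 1, $X_k\to0$ in probability. However, $|X_k|\to\infty$ on $K\cap\{\nu\cdot\xi>t'\}$, which has positive probability. ☐

## 5. The optimization problems and their properties

For large controls, the forcing term and the state bound become irrelevant, and $h$ and $\alpha$ enter only through $\delta$.

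**Lemma 5.1.** *Let $u,v\in L^2(D)$, $x\in D$ and $c\in\mathbb R$. Put $I(\lambda)=\mathbb E\,h(y(u+\lambda v,x,\xi)-c)$.*

1. *If $\Pr\{(S_\xi v)(x)\ge0\}<\delta$, then $I(\lambda)>\alpha$ for all large $\lambda$.*
2. *If $\Pr\{(S_\xi v)(x)>0\}>\delta$, then $I(\lambda)<\alpha$ for all large $\lambda$.*

*Proof.* By definition, $\alpha=(1-\delta)h(-\infty)+\delta h(+\infty)$. The integrand lies between $h(+\infty)$ and $h(-\infty)$. It tends to $h(-\infty)$ where $(S_\xi v)(x)<0$, and to $h(+\infty)$ where $(S_\xi v)(x)>0$. Fatou's lemma gives both statements. ☐

The conditions $\Pr\{X\ge0\}<\delta$ and $\Pr\{X>0\}>\delta$ are open with respect to convergence in probability. They therefore pass from elements of $W_x$ to the approximating states of Proposition 3.3.

**Theorem 5.2.** [Nonconvexity] *Let Assumption 2.1 hold, and let $D_c$ contain a point $x_0\in D_*$.*

1. *If $D_c$ is finite, then for every $y_c$ the set $\mathcal F\cap\{|u|\le b\}$ is nonconvex for all sufficiently large $b$.*
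2. *If $D_c\subset D$ is any compact set, the same holds for some nonnegative $y_c\in C_c^\infty(D)$.*

*Proof.*
1. Theorem 4.2 or Theorem 4.3 provides $X_1,\dots,X_m\in W_{x_0}$ with $\Pr\{X_j\ge0\}<\delta$ and $\Pr\{\sum_jX_j>0\}>\delta$. Apply Proposition 3.3 with limit $X_j$ at $x_0$ and limit $-1$ at the other points of $D_c$. Since $\kappa>0$, we obtain $v_1,\dots,v_m\in C_c^\infty(D)$ with

$$
\Pr\{(S_\xi v_j)(x)\ge0\}<\delta\quad(x\in D_c),\qquad\Pr\Big\{\sum_j(S_\xi v_j)(x_0)>0\Big\}>\delta .
$$

By Lemma 5.1, for large $\lambda$ the bounded controls $u_j=\lambda v_j$ belong to $\mathcal F$, whereas their arithmetic mean $\bar u$ does not.

2. Construct the $v_j$ for the set $\{x_0\}$. Take $\lambda$ so large that

$$
\mathbb E\,h(y(u_j,x_0,\xi))>\alpha\quad(j=1,\dots,m),\qquad\mathbb E\,h(y(\bar u,x_0,\xi)-1)<\alpha .
$$

The states are continuous in $x$ and $h$ is nonincreasing. Hence Fatou's lemma gives $\mathbb E\,h(y(u_j,x,\xi)-1)>\alpha$ for all $j$ and all $x$ in an open neighborhood $N$ of $x_0$. By dominated convergence, there is $c>1$ with $\mathbb E\,h(\|y(u_j,\cdot,\xi)\|_\infty-c)>\alpha$ for all $j$.

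Choose a nonnegative $y_c\in C_c^\infty(D)$ with $y_c(x_0)=1$, $y_c\ge1$ on $D_c$, and $y_c\ge c$ on $D_c\setminus N$. Then all $u_j$ belong to $\mathcal F$, and $\bar u$ does not. ☐

**Theorem 5.3.** [Convex hull] *Let Assumption 2.1 hold with an affine coefficient, and let $D_c$ be a finite subset of $D_*$. Then $\operatorname{conv}\mathcal F=L^2(D)$ for every $y_c$.*

*Proof.* At each $x\in D_c$, Theorem 4.2 gives a decomposition of $1$ in $W_x$. By splitting summands into halves, we may assume that all these decompositions have the same length $m$. Apply Proposition 3.3 to the $j$th summands to obtain controls $v_j$, and put $v_0=-\sum_{j=1}^mv_j$.

The normalized state of $v_0$ approximates $-1$ at every $x\in D_c$. For sufficiently close approximations, we therefore have $\Pr\{(S_\xi v_j)(x)\ge0\}<\delta$ for $j=0,\dots,m$ and $x\in D_c$. Any $u\in L^2(D)$ is the mean of the $m+1$ controls $u+\lambda v_j$. By Lemma 5.1, these belong to $\mathcal F$ for large $\lambda$. ☐

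In this situation, the chance constraints have no convex outer approximation other than the whole space.

We turn to uniqueness. The link between unique minimizers and convexity goes back to the theory of Chebyshev sets [16]. It was applied to tracking problems in [3], with both a desired state and a desired control as data. The following version uses only the desired state.

**Lemma 5.4.** *If $\mathcal F\cap U$ is nonconvex, there is $y_d\in C_c^\infty(D)$ for which $J$ has at least two global minimizers on $\mathcal F\cap U$.*

*Proof.* Point values of the state are weakly continuous in $u$. By A4 and Fatou's lemma, $\mathcal F\cap U$ is weakly sequentially compact, so minimizers exist.

By A3, the operator $\bar S=\mathbb ES_\xi$ is bounded from $L^2(D)$ to $H^1_0(D)$. It is injective, since $\langle u,\bar Su\rangle_{L^2}=\mathbb E\int_D\kappa|\nabla S_\xi u|^2\,\mathrm dx$. Up to a term independent of $u$,

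$$
J(u)=J_0(u)-2\langle y_d,\bar Su\rangle_{H^1_0},
$$

where $J_0$ is convex, continuous and independent of $y_d$.

Suppose that the minimizer $u(y_d)$ is unique for every $y_d\in C_c^\infty(D)$. Let $\bar u$ be a convex combination of $u_1,\dots,u_m\in\mathcal F\cap U$. The convex function

$$
\Psi(y_d)=\max_{u\in\mathcal F\cap U}\big[2\langle y_d,\bar S(u-\bar u)\rangle_{H^1_0}-J_0(u)\big]
$$

is bounded below by $-\max_jJ_0(u_j)$.

Choose increasing finite-dimensional subspaces $Y_k\subset C_c^\infty(D)$ with dense union in $H^1_0(D)$, and let $\Pi_k$ be the orthogonal projections onto them. By uniqueness and compactness, $u(\cdot)$ is weakly continuous on $Y_k$. Hence $\Psi|_{Y_k}$ is differentiable, with gradient $2\Pi_k\bar S(u(y_d)-\bar u)$.

A differentiable function that is bounded below has arbitrarily small gradients. So there are $\tilde u_k\in\mathcal F\cap U$ with $\|\Pi_k\bar S(\tilde u_k-\bar u)\|_{H_0^1}\le1/k$. A weak cluster point $\tilde u\in\mathcal F\cap U$ satisfies $\bar S(\tilde u-\bar u)=0$, and thus $\bar u=\tilde u$. This shows that $\mathcal F\cap U$ is convex, a contradiction. ☐

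**Theorem 5.5.** [Characterization] *Fix $\rho>0$, and fix $D$, the law of $\xi$, $\kappa$, $f_0$, $h$ and $\alpha$ according to Assumption 2.1. The following statements are equivalent.*

1. *The coefficient $\kappa$ is separable.*
2. *The feasible set $\mathcal F\cap U$ is convex for all $D_c$, $y_c$ and $U$.*
3. *For each $x\in D$ there is a state bound $y_c$ for which $\mathcal F$, with $D_c=\{x\}$, is convex.*
4. *The functional $J$ has at most one minimizer on $\mathcal F\cap U$ for all $D_c$, $y_c$, $U$ and $y_d$.*

*Proof.* By Proposition 3.1 and the strict convexity of $J$, statement 1 implies the other three. If $\kappa$ is not separable, take $D_c=\{x_0\}$ with $x_0\in D_*$. Theorem 5.2 shows that statements 2 and 3 fail, and Lemma 5.4 then shows that statement 4 fails. ☐

Statement 1 involves neither $h$ nor $\alpha$. Within the range allowed by A4, convexity for all data therefore holds or fails simultaneously for $\mathcal P$, $\mathcal M(\tau)$ and $\mathcal S(\tau)$, at all reliability levels.

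## 6. Two examples

As in the example of [9], let $D=(0,2)^2$ and let the parameters be independent and Beta$(2,2)$ distributed, so that their density is log-concave. Proposition 3.1 gives convexity for coefficients that depend on $\xi$ alone.

**Example 6.1.** Let $p=1$ and $\kappa(x,\xi)=1+\varepsilon\xi x_1$ with $\varepsilon>0$. Then $D_*=D$. By Theorem 5.3, for any finite $D_c$, any $y_c$ and any $\alpha\in(0,1)$, every control is a mean of controls satisfying the chance constraints. This holds however small $\varepsilon$ is.

Here Theorem 4.2 can be checked directly. With $\theta=(1,i)$ and $\eta=\varepsilon\xi/(1+\varepsilon\xi x_1)$, the series (4.1) is $(1+s\eta)^{-1/2}$. Thus $W_x$ consists of all polynomials in $\eta$, and it is dense in $C[0,1]$. Take a continuous partition of unity $\chi_1,\dots,\chi_m$ whose supports have probability less than $\delta$. The functions $2\chi_j-1/m$ have the required properties, and so do sufficiently close approximations in $W_x$ with sum $1$.

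**Example 6.2.** Let $p=2$ and $\kappa(x,\xi)=1+\varepsilon\xi_1(x_1-1)+\varepsilon\xi_2(x_2-1)$ with $0<\varepsilon<1/2$. At $x=(1,1)\in D_*$, with $\theta=(1,i)$, the function $w_k$ is a nonzero multiple of $(\xi_1+i\xi_2)^k$. So $W_x$ is the space of harmonic polynomials, which is not dense in $C([0,1]^2)$. The approximation argument of Example 6.1 is no longer available, but Theorem 5.3 still applies to $D_c=\{(1,1)\}$.

## 7. Conclusions

For smooth affine and log-affine coefficients with finitely many random parameters, and at the levels allowed by A4, chance constrained elliptic control problems are convex for all data exactly when the coefficient is separable. In that case they reduce to problems with deterministic state constraints. Otherwise, small fluctuations, high reliability levels, log-concave densities and smoothing all fail to guarantee convexity or uniqueness.

Several questions remain open. The proofs give no estimate of the control bound $b$ in Theorem 5.2, so they do not exclude convexity on a prescribed box. For infinite $D_c$, nonconvexity is proved for a suitable state bound, not for every one. The convex hull has been determined only in the affine case. Finally, we have not treated infinite expansions, or nonseparable coefficients for which all constraint points lie outside $D_*$.
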